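# The Distribution of Spatial Rhos Can Be Recovered from a Single Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial arbitrage pricing model with heterogeneous interactions, each asset responds to its neighbors through its own *spatial rho*. Existing methods for this model require a long time series. We show that one period suffices to learn the entire distribution of the spatial rhos. If coefficients and shocks are i.i.d. across assets, their joint law is nonparametrically identified without instruments, observed factors or a known error distribution. On sparse networks satisfying a local condition, the nonparametric maximum likelihood estimator is uniformly consistent from a single vector of returns. It yields shrinkage estimates of the individual rhos that attain the oracle Bayes risk. With $K$ observed or latent factors, $K+1$ periods accommodate arbitrary fixed loadings. In smooth parametric families the estimator is $\sqrt N$-consistent, asymptotically normal and efficient, whereas no nonparametric estimator converges uniformly faster than $1/\log N$. The proofs rest on a closed-form likelihood and a contraction in the hyperbolic metric.

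## 1 Introduction

Factor models explain the comovement of returns through a few common risks. Spatial models add direct interaction between linked assets. Kou, Peng and Zhong (2018) combined the two with a common spatial coefficient. Gao, Tu and Tsay (2025) develop a high-dimensional spatial arbitrage pricing theory in which the coefficient is asset-specific:
$$
\mathbf y_t=D(\boldsymbol\rho)W\mathbf y_t+Bf_t+\boldsymbol\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$
Here $W$ is a known $N\times N$ weight matrix, $D(\boldsymbol\rho)=\operatorname{diag}(\rho_1,\dots,\rho_N)$, and $f_t$ contains $K$ factors. They propose $\rho_i$ as the spatial counterpart of the market beta, and estimate it using current and lagged factors as instruments. As they point out, the resulting population equations are singular, so the individual estimates need not be consistent. Their theory therefore does not tell us how large the typical spatial rho is, or how much it varies across assets.

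Other treatments of unrestricted heterogeneous coefficients also let $T\to\infty$. Aquaro, Bailey and Pesaran (2021) and Hu, Ding and Liu (2023) use quasi-likelihood, and Chen, Shin and Zheng (2022) use exogenous regressors. Qian (2026) uses uncorrelated shocks when all units respond to one aggregate. Work with few periods restricts the coefficients to be common (Bai and Chen, 2026), type-specific (Trinh and Montoya-Blandón, 2026) or sparse (Peng, 2019). Li and Lunde (2026) allow unrestricted random coefficients in one cross-section, but estimate the mean outcome rather than the law of the coefficients.

The closest identification results concern simultaneous equations with random coefficients. Masten (2018) shows that the joint law of the coefficients is not identified in general, and identifies certain marginals with instruments. Hoderlein, Holzmann and Meister (2017) establish non-identification even in triangular systems. Both papers allow dependence across equations and observe many independent copies of the system.

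This paper shows that i.i.d. heterogeneity across the equations of a network can replace both the instruments and the independent copies. Our contributions are as follows.

First, the likelihood, an $N$-dimensional integral over the unknown rhos, reduces exactly to one-dimensional integrals and one determinant.

Second, the joint law of an asset's spatial rho and its shock is globally identified. The rhos may be discrete or continuous, of either sign, and dependent on loadings and volatilities. The network may be weighted and directed.

Third, and this is the main result, the nonparametric maximum likelihood estimator is uniformly consistent with $T=1$. This is a counterpart of the theorem of Kiefer and Wolfowitz (1956) for a setting where every observation can depend on every incidental parameter. To our knowledge, no consistent estimator of this law was previously available.

Several ingredients are classical. We use the differencing argument behind the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973) and the Cramér–Wold inversion of random coefficient regression (Beran and Millar, 1994). Hyperbolic contraction has been applied to Green functions by Froese, Hasler and Spitzer (2007). Our normal limit follows Sweeting (1980), and our lower bound uses moment matching as in Kong and Valiant (2017).

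Section 2 gives the model and its likelihood, Section 3 the estimators, and Section 4 the theory. Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $e_i$ for the $i$th unit vector and $w_i'$ for the $i$th row of $W$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Degrees and distances refer to the undirected graph joining $i$ and $j$ when $w_{ij}+w_{ji}>0$. The Wasserstein-1 distance is denoted by $d$.

## 2 Spatial APT with Random Spatial Rhos

### 2.1 Setup

Throughout, $W$ is nonrandom and nonnegative, with zero diagonal and unit row sums. Fix one period of (1), condition on the factors, and put $u_i=b_i'f+\varepsilon_i$, where $b_i'$ is row $i$ of $B$. A pricing error can be included as the loading on a constant factor. Then
$$
y_i=\rho_iz_i+u_i,\qquad z_i=w_i'\mathbf y,\qquad i=1,\dots,N. \tag{2}
$$
The pairs $(\rho_i,u_i)$ are i.i.d. with unknown law
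$$P(d\rho,du)=\Pi(d\rho)\,\varphi(u\mid\rho)\,du.$$
The densities $\varphi(\cdot\mid\rho)$ are positive, continuous and uniformly bounded. The law $\Pi$ is supported in $\mathcal R$, which is either $[0,\bar\rho]$ or $[-\bar\rho,\bar\rho]$ for a fixed $\bar\rho\in(0,1)$. We observe only $\mathbf y$ and $W$.

### 2.2 The Exact Likelihood

For $x=(y,z)\in\mathbb R^2$, define
$$
g(x)=\int\varphi(y-\rho z\mid\rho)\,\Pi(d\rho),\qquad
k(x)=\int\rho\,\varphi(y-\rho z\mid\rho)\,\Pi(d\rho),\qquad r(x)=\frac{k(x)}{g(x)}.
$$
Thus $r(x)\in\mathcal R$ is the mean of the probability measure $\nu_x(d\rho)=\varphi(y-\rho z\mid\rho)\Pi(d\rho)/g(x)$. Write $x_i=(y_i,z_i)$ and $\mathbf r(\mathbf y)=(r(x_1),\dots,r(x_N))'$.

For a vector $\mathbf r$, let $\mathbf r^{(i)}$ be $\mathbf r$ with its $i$th entry set to zero. The feedback from $y_i$ to $z_i$ is
$$\kappa_i(\mathbf r)=w_i'\{I-D(\mathbf r^{(i)})W\}^{-1}e_i.$$

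**Theorem 1.** *The density of $\mathbf y$ is*
$$
p_P(\mathbf y)=\det\{I-D(\mathbf r(\mathbf y))W\}\prod_{i=1}^Ng(x_i). \tag{3}
$$
*The conditional law of $\rho_i$ given $\mathbf y$ is proportional to $\{1-\rho\,\kappa_i(\mathbf r(\mathbf y))\}\,\nu_{x_i}(d\rho)$.*

## 3 Methodology

### 3.1 Nonparametric Maximum Likelihood and Shrinkage

Fix $M<\infty$ and $\gamma>2$. Let $\mathcal F$ consist of the densities $\varphi$ such that

- $\varphi$ is nondecreasing on $(-\infty,-M]$ and nonincreasing on $[M,\infty)$;
- $\varphi$ is $M$-Lipschitz, $\varphi(u)\ge e^{-M(1+u^2)}$, and $\int|u|^\gamma\varphi(u)\,du\le M$.

Let $\mathcal P$ contain all laws with $\Pi(\mathcal R)=1$ and $\varphi(\cdot\mid\rho)\in\mathcal F$. Nothing else is assumed about $\Pi$, or about how the density varies with $\rho$. Our estimator is a measurable maximizer
$$
\widehat P\in\arg\max_{P\in\mathcal P}\ p_P(\mathbf y), \tag{4}
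$$
with first marginal $\widehat\Pi$. We estimate an individual spatial rho by the posterior mean $\widehat\rho_i=E_{\widehat P}(\rho_i\mid\mathbf y)$, which is explicit by Theorem 1.

### 3.2 Estimation When Loadings Are Fixed

Neighboring assets may have similar loadings, in which case the $u_i$ are not i.i.d. To allow this, take $T=K+1$ periods. Let $Y=(\mathbf y_1,\dots,\mathbf y_T)$, and suppose that $F=(f_1,\dots,f_T)'$ has rank $K$. Choose a unit vector $\omega$ with $F'\omega=0$. Then $Y\omega$ satisfies (2) with $u_i=\sum_t\omega_t\varepsilon_{it}$, whatever $B$ is.

With observed factors, we apply (4) to $Y\omega$. With latent factors, we apply it to $Y\widehat\omega$, where $\widehat\omega$ is a unit eigenvector for the smallest eigenvalue of $Y'Y$.

## 4 Theoretical Properties

**Definition 1.** For $\tau>0$, asset $i$ is *$\tau$-regular* if the following hold.

1. For every $j\ne i$, we have $\|(e_i,w_i,e_j,w_j)v\|_2\ge\tau\|v\|_2$ for all $v\in\mathbb R^4$.
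2. There are $a\neq b$ with $w_{ia},w_{ib}\ge\tau$ and $w_{ab}=w_{ba}=0$.
3. If $\mathcal R$ contains negative values, there is an asset $a^*$ with $\tau\le w_{ia^*}=\max_jw_{ja^*}\le1/2$.

**Assumption 1.** Model (2) holds with $P\in\mathcal P$.

**Assumption 2.** For a fixed $\tau>0$, all degrees are at most $1/\tau$, and at least $\tau N$ assets are $\tau$-regular.

For large $M$, Assumption 1 covers Gaussian errors and Student errors with more than $\gamma$ degrees of freedom. Loadings and log-volatilities may be any bounded random variables, arbitrarily dependent on $\rho_i$.

For a row-normalized undirected adjacency matrix, condition 1 of Definition 1 says that the neighbor sets of $i$ and $j$, after deleting $i$ and $j$, are nonempty and different. Condition 2 is an intransitive triad, as in Bramoullé, Djebbari and Fortin (2009), although we use no covariates. Interior assets of equally weighted band networks and of rook or queen lattices satisfy all three conditions.

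**Theorem 2.** *Fix $N$. If at least one asset is $\tau$-regular for some $\tau>0$, then $P\mapsto p_P$ is one-to-one on $\mathcal P$.*

Theorem 2 concerns the law of $\mathbf y$. The next result shows that one draw from that law is enough.

**Theorem 3.** *Let Assumptions 1 and 2 hold. As $N\to\infty$,*

*(i) $\sup_{P\in\mathcal P}E_P\,d(\widehat P,P)\to0$;*

*(ii) $\sup_{P\in\mathcal P}\max_{i\le N}\big[E_P(\widehat\rho_i-\rho_i)^2-E_P\operatorname{Var}_P(\rho_i\mid\mathbf y)\big]\to0$.*

**Remark 1.** Part (i) gives consistent estimates of the mean and variance of the spatial rhos and of their covariance with the shocks. By part (ii), $\widehat\rho_i$ is asymptotically as accurate as the best predictor that knows $P$. This does not mean that $\widehat\rho_i-\rho_i$ tends to zero.

We next treat fixed loadings. Write $\varepsilon_{i\cdot}=(\varepsilon_{i1},\dots,\varepsilon_{iT})'$.

**Theorem 4.** *In the setting of Section 3.2, let Assumption 2 hold and let $B$ be nonrandom. Conditionally on $F$, let $(\rho_i,\varepsilon_{i\cdot})$ be i.i.d. from a fixed law under which the law of $(\rho_i,\omega'\varepsilon_{i\cdot})$ belongs to $\mathcal P$.*

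*(i) With observed factors, $d(\widehat\Pi,\Pi)\to_p0$.*

*(ii) The same holds with latent factors if, in addition, $B$ has uniformly bounded entries, $\liminf\lambda_{\min}(B'B/N)>0$, $E\|\varepsilon_{i\cdot}\|^\gamma<\infty$, $E(\varepsilon_{i\cdot}\mid\rho_i)=0$ and $E(\varepsilon_{i\cdot}\varepsilon_{i\cdot}'\mid\rho_i)=\sigma^2(\rho_i)I_T$.*

For inference, consider a family $\{P_\theta:\theta\in\Theta\}\subset\mathcal P$, and let $\widehat\theta$ maximize (3) over it.

**Assumption 3.** The set $\Theta$ is compact and finite-dimensional, $\theta\mapsto P_\theta$ is continuous and one-to-one, and the true value $\theta_0$ is interior. Near $\theta_0$ we have $dP_\theta=m_\theta\,dP_{\theta_0}$, where $m_\theta(\rho,u)$ and its first three $\theta$-derivatives are uniformly bounded and continuous in $u$. The score $\partial_\theta m_{\theta_0}(\rho_i,u_i)$ has a nonsingular covariance matrix.

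The last condition is the one that would be needed if $(\rho_i,u_i)$ were observed. Examples include mixtures of linearly independent known components with unknown positive weights. They also include Student location-scale errors combined with an exponential family for $\rho$ that has bounded sufficient statistics.

**Theorem 5.** *Let Assumptions 1–3 hold, and let $N\mathcal I_N$ be the Fisher information of $\mathbf y$ at $\theta_0$. For large $N$, the eigenvalues of $\mathcal I_N$ are bounded away from zero and infinity. The model is locally asymptotically normal, and*
$$
\sqrt N\,\mathcal I_N^{1/2}(\widehat\theta-\theta_0)\to_d\mathcal N(0,I).
$$
*Moreover, $-N^{-1}\partial_\theta^2\log p_{P_\theta}(\mathbf y)|_{\theta=\widehat\theta}-\mathcal I_N\to_p0$.*

Without restrictions on $\Pi$, no polynomial rate is possible.

**Theorem 6.** *Let $u_i$ be standard normal and independent of $\rho_i$. There is $c>0$, depending only on $\bar\rho$, such that for all large $N$ and every $W$,*
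$$\inf_{\widetilde\Pi}\sup_\Pi E\,d(\widetilde\Pi,\Pi)\ge c/\log N,$$
*where the infimum is over all estimators.*

## 5 Conclusion

One cross-section reveals the distribution of the spatial rhos. It therefore also reveals the distribution of the multiplier $\{I-D(\boldsymbol\rho)W\}^{-1}$, which governs spillovers.

The results require the rhos and idiosyncratic errors to be i.i.d. across assets, and the consistency theory requires bounded degrees. We have not proved an upper bound matching Theorem 6. The likelihood is explicit but need not be concave, and we leave its global optimization and finite-sample performance for future work.

## Appendix: Proofs of the Theorems

Under Assumption 2, the constants $C$ and $c$ do not depend on $N$ or $W$.

**Proof of Theorem 1.** Since $\|D(\boldsymbol\rho)W\|_\infty<1$, the determinant of $I-D(\boldsymbol\rho)W$ is positive. Given $\boldsymbol\rho$, the density of $\mathbf y$ is therefore the determinant of the matrix with rows
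$$\varphi(y_i-\rho_iz_i\mid\rho_i)(e_i-\rho_iw_i)'.$$
Row $i$ depends on $\boldsymbol\rho$ only through $\rho_i$. By multilinearity and independence we may integrate row by row. The rows become $g(x_i)e_i'-k(x_i)w_i'$, which gives (3).

For the second claim, integrate all rows except row $i$ and use
$$\det\{I-D(\mathbf r)W\}=\{1-r_i\kappa_i(\mathbf r)\}\det\{I-D(\mathbf r^{(i)})W\}.\qquad\square$$

### A.1 Two preliminary lemmas

Let $J$ be a set of assets with complement $O$. Write $D_J$ and $D_O$ for the corresponding blocks of $D(\mathbf r)$, and put
$$Q(\mathbf r)=W_{JJ}+W_{JO}(I-D_OW_{OO})^{-1}D_OW_{OJ}.$$
This matrix depends only on $\mathbf r_O$, and the Schur formula gives
$$
\det\{I-D(\mathbf r)W\}=\det(I-D_OW_{OO})\det(I-D_JQ). \tag{A.1}
$$
For $J=\{i\}$ we have $Q=\kappa_i$. The hyperbolic distance on $(-1,1)$ is
$$\delta(s,t)=\Big|\log\frac{1+s}{1-s}-\log\frac{1+t}{1-t}\Big|.$$

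**Lemma 1.** *For $\mathbf r,\tilde{\mathbf r}\in[-\bar\rho,\bar\rho]^N$, the following hold.*

*(a) $\|Q\|_\infty\le1$ and $|\kappa_i|\le\bar\rho$.*

*(b) If $\mathbf r$ and $\tilde{\mathbf r}$ agree within distance $R$ of $J$, then $\|Q(\mathbf r)-Q(\tilde{\mathbf r})\|_\infty\le2\bar\rho^R$.*

*(c) For $a,b\in J$, $\ \sum_j\sup_{\mathbf r}|\partial_jQ_{ab}|+\sum_{j,l}\sup_{\mathbf r}|\partial_j\partial_lQ_{ab}|\le C$.*

*(d) $\delta(\kappa_i(\mathbf r),\kappa_i(\tilde{\mathbf r}))\le\max_j\delta(r_j,\tilde r_j)$.*

**Proof.** Let $(X_n)$ be the Markov chain with transition matrix $W$, and let $\sigma=\min\{n\ge1:X_n\in J\}$. Expanding the inverse gives
$$Q_{ab}=E_a[r_{X_1}\cdots r_{X_{\sigma-1}};\ \sigma<\infty,\ X_\sigma=b].$$
When $J=\{i\}$, the product has at least one factor because $w_{ii}=0$. This proves (a). A path reaching distance greater than $R$ from $J$ has at least $R$ factors, which proves (b). Part (c) follows by differentiating the products, since $\sup_nn^2\bar\rho^{\,n}<\infty$.

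The same formula shows that $\kappa_i$ maps the complex unit polydisc holomorphically into the unit disc. Put $t_j=(\tilde r_j-r_j)/(1-r_j\tilde r_j)$ and $t=\max_j|t_j|$, and assume $t>0$. The functions
$$r_j(\zeta)=\frac{r_j+\zeta t_j/t}{1+r_j\zeta t_j/t}$$
map the disc into itself, with $\mathbf r(0)=\mathbf r$ and $\mathbf r(t)=\tilde{\mathbf r}$. Applied to $\kappa_i(\mathbf r(\zeta))$, the Schwarz–Pick lemma bounds the left side of (d) by $\delta(0,t)=\max_j\delta(r_j,\tilde r_j)$. $\square$

We also use the following elementary bounds. For an $n\times n$ matrix $Q$ with $\|Q\|_\infty\le1$ and $\mathbf r\in[-\bar\rho,\bar\rho]^n$,
$$
|\log\det\{I-D(\mathbf r)Q\}|\le Cn,\qquad|\partial_j\log\det\{I-D(\mathbf r)Q\}|\le(1-\bar\rho)^{-1}. \tag{A.2}
$$

The next lemma shows that $r$ is nearly constant around most distant points of the open cone
$$\mathcal C=\{(y,z):y-\rho z\ne0\text{ for all }\rho\in\mathcal R\}.$$

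**Lemma 2.** *Let $P\in\mathcal P$, and let $X$ have a bounded density supported in a compact convex subset of $\mathcal C$. For each $\eta\in\mathbb R^2$, $r(sX+\eta)-r(sX)\to_p0$ as $s\to\infty$.*

**Proof.** By reflection, assume that $y-\rho z>0$ on the support. For large $s$, all points used below lie in the convex set where $y-\rho z\ge M$ for all $\rho\in\mathcal R$. On this set, for any real $\beta$, the function
$$k-\beta g=\int(\rho-\beta)\,\varphi(y-\rho z\mid\rho)\,\Pi(d\rho)$$
is nondecreasing in the direction $(\beta,1)$. Indeed, moving in this direction weakly raises $\varphi$ when $\rho>\beta$ and weakly lowers it when $\rho<\beta$.

The indicator of $\{r>\beta\}$ therefore changes at most once along each such line. Within the support of $sX$, or a fixed translate of it, the points at which a fixed shift $t(\beta,1)$ changes this indicator have area $O(s)$. They thus have probability $O(1/s)$.

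For $\beta'<\beta$, write $\eta=t(\beta,1)+t'(\beta',1)$. Outside an event of probability $O(1/s)$,
$$r(sX)>\beta\ \Longrightarrow\ r(sX+t(\beta,1))>\beta>\beta'\ \Longrightarrow\ r(sX+\eta)>\beta'.$$
The same holds with $sX$ and $sX+\eta$ interchanged. Let $(\beta',\beta)$ range over consecutive points of a fine finite grid of $[-1,1]$. $\square$

### A.2 Identification in a window

Fix a regular asset $i$. Let $A_n$ be the ball of radius $n$ around it, and put $A=A_5$ and $J=A_6$. We call $A$ the *block* of $i$. Only the pairs $x_j$ with $j\in J$ depend on $\mathbf y_A$, and these pairs depend only on $\mathbf y_{A_7}$. By (3) and (A.1), the conditional density of $\mathbf y_A$ given $\mathbf y_{-A}$ is proportional to
$$
h(\mathbf y_A)=\det(I-D_JQ)\prod_{j\in J}g(x_j),\qquad D_J=\operatorname{diag}\{r(x_j)\}_{j\in J},
$$
where $Q$ does not depend on $\mathbf y_A$. A further Schur complement gives
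$$
\log h=\log\{g(x_i)-\kappa k(x_i)\}+\sum_{j\in J\setminus\{i\}}\log g(x_j)+\Phi. \tag{A.3}
$$
Here $\kappa=\kappa_i(\mathbf r(\mathbf y))$ and $\Phi$ are bounded smooth functions of $Q$ and of the values $r(x_j)$, $j\in J\setminus\{i\}$.

Tildes refer to a second law $\tilde P\in\mathcal P$. Lemma 1 gives
$$
|\kappa|,|\tilde\kappa|\le\bar\rho,\qquad\delta(\kappa,\tilde\kappa)\le\delta^*:=\sup_x\delta(r(x),\tilde r(x))<\infty. \tag{A.4}
$$

Consider any sequence of networks, $\tau$-regular assets and conditioning values for which $|A_7|$ and $\mathbf y_{A_7\setminus A}$ are bounded. After relabeling and passing to a subsequence, the balls $A_1,\dots,A_7$ are fixed. We may also assume that the rows $w_j$ for $j\in J$, the values $\mathbf y_{A_7\setminus A}$, and the matrices $Q,\tilde Q$ converge. Call the limit a *limit window*. Relations (A.3) and (A.4) hold in it, as does Definition 1 for the rows in $J$.

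**Lemma 3.** *If $\tilde h/h$ is constant in a limit window, then either $P=\tilde P$, or $\Pi$ and $\tilde\Pi$ are the same point mass.*

**Proof.** *Step 1: isolating asset $i$.* For a vector $v$, write $x_j(v)=(v_j,w_j'v)$. By condition 1 of Definition 1, there is a linear map $V_i:\mathbb R^2\to\mathbb R^{A_1}$ with $x_i(V_i\eta)=\eta$. For each $j\in A_2\setminus\{i\}$ there is also a linear map $V_j:\mathbb R^2\to\mathbb R^{A_3}$ with
$$x_i(V_j\eta)=\eta,\qquad x_j(V_j\eta)=0.$$
Let $\Delta_v$ be the forward difference with step $v$, and put $\mathcal D_\eta=\prod_{j\in A_2}\Delta_{V_j\eta}$. On functions of $x_i$, this operator acts as $\Delta_\eta^{|A_2|}$. It annihilates every function of a single $x_j$ with $j\ne i$: use the factor indexed by $j$ if $j\in A_2$, and the factor indexed by $i$ otherwise.

To control $\kappa$ and $\Phi$, we move the other pairs far into $\mathcal C$. If $\mathcal R=[0,\bar\rho]$, set $a^*=a$. Let $v^0=\mathbf 1_A-e_i-e_{a^*}/w_{ia^*}$. Then $x_i(v^0)=0$, and for $j\in A_4\setminus\{i,a^*\}$,
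$$
x_j(v^0)=\Big(1,\ 1-w_{ji}-\frac{w_{ja^*}}{w_{ia^*}}\Big),\qquad x_{a^*}(v^0)=\Big(1-\frac1{w_{ia^*}},\ 1-w_{a^*i}\Big).
$$
These points lie in $\mathcal C$. For $\mathcal R=[0,\bar\rho]$, the first has $y=1\ge z$ and the second has $y<0\le z$. For $\mathcal R=[-\bar\rho,\bar\rho]$, condition 3 gives $|y|\ge1\ge|z|$ for both.

Let $\xi$ be uniform on a small ball around $v^0$ in the subspace $\{v\in\mathbb R^A:x_i(v)=0\}$. By condition 1, each $x_j$ with $j\in A_4\setminus\{i\}$ maps this subspace onto $\mathbb R^2$. Hence Lemma 2 applies to $x_j(\xi)$.

Now take $\mathbf y_A=s\xi+v$, where $v$ belongs to the countable group generated by the vectors $V_j\eta$, $\eta\in\mathbb Q^2$. The pairs $x_j$ with $j\notin A_4$ do not depend on $v$. For $j\in A_4\setminus\{i\}$, the effect of $v$ on $r(x_j)$ and $\tilde r(x_j)$ tends to zero in probability.

Choose $s_n\to\infty$ along which all these convergences are almost sure, and fix a realization of $\xi$ for which they hold. Along a further subsequence, $r(x_j)$ and $\tilde r(x_j)$ converge for every $j\in J\setminus\{i\}$, with limits independent of $v$. The same is then true of $\kappa,\tilde\kappa,\Phi,\tilde\Phi$. From now on, $\kappa$ and $\tilde\kappa$ denote these limits, which satisfy (A.4).

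Apply $\mathcal D_\eta$ to $\log(\tilde h/h)$ at $s_n\xi+V_ix$, and let $n\to\infty$. By (A.3), the function
$$q=\log(\tilde g-\tilde\kappa\tilde k)-\log(g-\kappa k)$$
satisfies $\Delta_\eta^{|A_2|}q(x)=0$ for all rational $x,\eta$, and hence for all $x,\eta$ by continuity. By Fréchet's theorem, a continuous function with this property is a polynomial.

*Step 2: the polynomial is affine.* The function $\log(\tilde g/g)-q$ is bounded, as are the log-determinants. Thus $\sum_{j\in J}q(x_j)$ is a bounded polynomial in $\mathbf y_A$, so it is constant. Set all coordinates of $\mathbf y_A$ except $y_i,y_a,y_b$ to zero. Let $\sum_{l=0}^nc_ly^{n-l}z^l$ be the homogeneous part of $q$ of degree $n\ge2$.

Neither $x_a$ nor $x_b$ involves both $y_a$ and $y_b$. The coefficient of $y_a^{n-1}y_b$ in the sum is therefore $nc_n\sum_jw_{ja}^{n-1}w_{jb}$, which forces $c_n=0$.

Only $j=i,a,b$ now contribute in degree $n$. For $2\le l<n$, the coefficient of $y_i^{n-l}y_a^{l-1}y_b$ is $lc_lw_{ia}^{l-1}w_{ib}$, so $c_l=0$. The coefficient of $y_i^{n-1}y_a$ is then $c_1(w_{ia}+1_{\{n=2\}}w_{ai})$, so $c_1=0$. The coefficient of $y_i^n$ gives $c_0=0$. Hence $q(y,z)=\alpha+\beta y+\beta'z$.

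*Step 3: the linear part.* Integrating $\tilde g-\tilde\kappa\tilde k=e^q(g-\kappa k)$ over $y$ gives, for all $z$,
$$
1-\tilde\kappa\int\rho\,d\tilde\Pi=e^\alpha\int(1-\kappa\rho)\,e^{\beta u}\,e^{(\beta\rho+\beta')z}\,dP .
$$
The right side is strictly convex in $z$ unless $\beta\rho+\beta'=0$ almost surely under $P$. So this equality holds under $P$ and, by symmetry, under $\tilde P$. If $\beta\neq0$, both $\Pi$ and $\tilde\Pi$ are the point mass at $-\beta'/\beta$. Otherwise $q\equiv\alpha$.

*Step 4: contraction.* Suppose $q\equiv\alpha$. The finite measures $(1-\tilde\kappa\rho)\tilde P$ and $e^\alpha(1-\kappa\rho)P$ then have the same image under $(\rho,u)\mapsto u+z\rho$ for every $z$. Their Fourier transforms agree on a dense set, so
$$d\tilde P=\lambda(\rho)\,dP,\qquad\lambda(\rho)=e^\alpha\frac{1-\kappa\rho}{1-\tilde\kappa\rho}.$$
Consequently, at every $x$,
$$
\frac{1+\tilde r}{1-\tilde r}\cdot\frac{1-r}{1+r}
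=\frac{\nu_x[(1+\rho)\lambda]\,/\,\nu_x[1+\rho]}{\nu_x[(1-\rho)\lambda]\,/\,\nu_x[1-\rho]}.
$$
This is a ratio of two weighted averages of the monotone function $\lambda$. Hence
$$
\delta^*\le\Big|\log\frac{\lambda(\bar\rho)}{\lambda(-\bar\rho)}\Big|
=\delta(\bar\rho\kappa,\bar\rho\tilde\kappa)
=\Big|\int_\kappa^{\tilde\kappa}\frac{2\bar\rho\,dt}{1-\bar\rho^2t^2}\Big|
\le\bar\rho\,\delta(\kappa,\tilde\kappa)\le\bar\rho\,\delta^*,
$$
where the last step is (A.4). It follows that $\delta^*=0$, so $\kappa=\tilde\kappa$. Thus $\lambda$ is constant and $P=\tilde P$. $\square$

**Proof of Theorem 2.** If $p_P=p_{\tilde P}$, apply Lemma 3 to a constant sequence of windows. If $\Pi=\tilde\Pi$ is the point mass at $\rho_0$, then $(I-\rho_0W)\mathbf y=\mathbf u$, so again $P=\tilde P$. $\square$

### A.3 Consistency

Put $\Omega_L=\{\mathbf y:\sum_j|y_j|^\gamma\le LN\}$. Entrywise, $|\mathbf y|\le\sum_{n\ge0}\bar\rho^{\,n}W^n|\mathbf u|$. Minkowski's inequality gives $E|y_j|^\gamma\le C$, so $\Pr(\Omega_L^c)\le C/L$ uniformly over $\mathcal P$.

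**Lemma 4.** *Let Assumption 2 hold. For $P\ne\tilde P$ in $\mathcal P$ and $L<\infty$, there are $C,c>0$ such that $\int_{\Omega_L}\sqrt{p_Pp_{\tilde P}}\le Ce^{-cN}$.*

**Proof.** If $\Pi$ and $\tilde\Pi$ are the same point mass, a common linear map turns the two laws into distinct i.i.d. product laws, and the claim follows. Exclude this case.

Call a regular asset *tame* if $|y_j|\le L_0$ on its set $A_7\setminus A$. Since degrees are bounded, we can choose $L_0$ so that at least $\tau N/2$ assets are tame at every point of $\Omega_L$.

*One block.* We claim that for some $\epsilon_0>0$, the two conditional densities of the block of any tame asset have Hellinger affinity at most $1-\epsilon_0$. The normalizing constant $\int h$ is bounded below because $g$ is positive and continuous. It is bounded above because $g$ is bounded and
$$\int\prod_{j\in A}g(x_j)\,d\mathbf y_A=E\big[\det\{I-D(\boldsymbol\rho_A)W_{AA}\}^{-1}\big]\le C.$$
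If the claim failed, the Hellinger distance would tend to zero along some sequence of tame windows. Pass to a limit window along which both normalizing constants converge. Fatou's lemma and continuity make $\tilde h/h$ constant there, contradicting Lemma 3.

*Many blocks.* Partition the regular assets into $n_R$ classes, with $n_R$ independent of $N$, so that assets in the same class are more than $R+14$ apart. Fix a class. By Lemma 1(b), changing any or all of its other blocks alters the full conditional density of one block by a factor of at most $\exp(C\bar\rho^R)$. Choose $R$ so that this factor is at most $e^{\epsilon_0/2}$.

Let $E_S$ be the event that the set of tame assets in the class is $S$. This event depends only on coordinates outside the blocks of $S$. Condition on those coordinates. For $i\in S$, let $p_i^0$ be the full conditional density of its block when the other blocks of $S$ are zero.

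In any ordering of $S$, the density of a block given the earlier blocks is an average of full conditional densities. It is therefore at most $e^{\epsilon_0/2}p_i^0$. The joint conditional density is at most $\prod_{i\in S}e^{\epsilon_0/2}p_i^0$, and likewise under $\tilde P$. Thus
$$
\int_{E_S}\sqrt{p_Pp_{\tilde P}}\le e^{-\epsilon_0|S|/2}\sqrt{\Pr\nolimits_P(E_S)\Pr\nolimits_{\tilde P}(E_S)}.
$$
On $\Omega_L$, some class has $|S|\ge\tau N/(2n_R)$. Sum over these $S$ by the Cauchy–Schwarz inequality, and then over the classes. $\square$

**Proof of Theorem 3.** By the Arzelà–Ascoli theorem and the moment bound, $\mathcal F$ is compact in the uniform and $L^1$ norms. It is also closed under mixing. Hence $\mathcal P$ is a continuous image of the probability measures on $\mathcal R\times\mathcal F$, and is compact for $d$. This representation shows that $g$, $k$ and $\int\rho^2\varphi(y-\rho z\mid\rho)\,d\Pi$ are continuous in $P$, locally uniformly in $x$. In particular, the maximum in (4) is attained.

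By (A.2),
$$
|\log p_{\tilde P}-\log p_P|\le\sum_j\big\{|\log\tilde g-\log g|+C|\tilde r-r|\big\}(x_j). \tag{A.5}
$$
We have $|\log g(x)|\le C(1+|x|^2)$ throughout $\mathcal P$, and $\sum_j|x_j|^\gamma\le CLN$ on $\Omega_L$. For $s\ge1$, the terms with $|x_j|>s$ therefore contribute at most $CLNs^{2-\gamma}$. It follows that $P\mapsto N^{-1}\log p_P(\mathbf y)$ is equicontinuous, uniformly in $N$ and $\mathbf y\in\Omega_L$.

Fix $\epsilon>0$. To each pair $(P_*,\tilde P_*)$ at distance at least $\epsilon$, attach its exponent $c_*$ from Lemma 4. Take a product neighborhood of the pair on which both normalized log-likelihoods change by at most $c_*/4$. If $(P,\tilde P)$ is in this neighborhood, $\mathbf y\in\Omega_L$, and $p_{\tilde P}\ge e^{-c_*N/2}p_P$, then
$$p_P\le e^{c_*N/4}\sqrt{p_Pp_{\tilde P}}\le e^{c_*N/2}\sqrt{p_{P_*}p_{\tilde P_*}}.$$
Finitely many such neighborhoods cover all pairs at distance at least $\epsilon$. Integrating gives constants $c',C'>0$, depending on $\epsilon$ and $L$, such that
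$$
\sup_P\Pr\nolimits_P\Big\{\sup_{d(\tilde P,P)\ge\epsilon}\log\frac{p_{\tilde P}}{p_P}\ge-c'N\Big\}\le\frac CL+C'e^{-c'N}. \tag{A.6}
$$
Let $N\to\infty$ and then $L\to\infty$. Since $d$ is bounded on $\mathcal P$, part (i) follows.

The excess risk in (ii) equals $E_P\{\widehat\rho_i-E_P(\rho_i\mid\mathbf y)\}^2$. By Theorem 1, the posterior mean is a fixed continuous function of $\kappa_i$ and the first two moments of $\nu_{x_i}$. By Lemma 1(b,c), $\kappa_i$ is within $2\bar\rho^R$ of a Lipschitz function of the values $r(x_j)$, $j\in A_R$. These boundedly many $x_j$ are tight, uniformly in $i$ and $P$. Part (i), the continuity established above, and bounded convergence give (ii). $\square$

We will twice use the following law of large numbers. Suppose that for every $\epsilon>0$, each $Z_i$ is within $\epsilon$ in $L^1$ of a function, bounded by $C_\epsilon$, of the independent draws within distance $R_\epsilon$ of $i$. Each approximant is independent of all but boundedly many others, so Chebyshev's inequality gives
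$$
N^{-1}\sum_i(Z_i-EZ_i)\to_p0. \tag{A.7}
$$
Local approximations of the returns in $L^\gamma$ are obtained by truncating the series $\sum_n\{D(\boldsymbol\rho)W\}^n$.

**Proof of Theorem 4.** Part (i) is Theorem 3. For (ii), write $Y=\Lambda F'+\Xi$, where $\Lambda=\{I-D(\boldsymbol\rho)W\}^{-1}B$ and $\Xi$ is the error matrix premultiplied by the same inverse.

The moment conditions and (A.7) give $\Lambda'\Xi/N\to_p0$ and $\Xi'\Xi/N=s_NI_T+o_p(1)$ for some scalars $s_N$. Since $I-D(\boldsymbol\rho)W$ has bounded spectral norm, $\lambda_{\min}(\Lambda'\Lambda/N)\ge c$ for large $N$. Therefore
$$Y'Y/N=F(\Lambda'\Lambda/N)F'+s_NI_T+o_p(1),$$
and $\widehat\omega\to_p\omega$ up to sign. The sign is immaterial because $\mathcal P$ is invariant under $u\mapsto-u$.

The functions $\log g$ and $r$ are equicontinuous on compact sets, uniformly over $\mathcal P$. The truncation used after (A.5) then gives
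$$\sup_P|\log p_P(Y\widehat\omega)-\log p_P(Y\omega)|=o_p(N).$$
The estimator thus maximizes the log-likelihood of $Y\omega$ up to $o_p(N)$, and (A.6) applies. $\square$

### A.4 Inference and the lower bound

**Proof of Theorem 5.** Let $\nu_x$ refer to $\theta_0$, and evaluate $m_\theta$ at $(\rho,y-\rho z)$. Then
$$g_\theta/g_{\theta_0}=\nu_x[m_\theta],\qquad r_\theta=\nu_x[\rho m_\theta]/\nu_x[m_\theta].$$
Near $\theta_0$, the first three $\theta$-derivatives of $\log g_\theta$ and $r_\theta$ are therefore uniformly bounded and continuous in $x$. Derivatives of the log-determinant are sums of traces of products of bounded diagonal matrices and $W(I-DW)^{-1}$. Hence the first three derivatives of the log-likelihood are $O(N)$, uniformly in $\mathbf y$. By the information identity, $\mathcal I_N$ is bounded.

*Step 1: each block is informative.* Fix a nonzero direction in the parameter space, and let dots denote derivatives in that direction at $\theta_0$. Put $\psi=\dot m$ and $S=\dot p/p$. For regular $i$, put $t_i=S-E(S\mid\mathbf y_{-A})$. This is $\dot h/h$ minus its conditional mean. It is bounded because $\dot Q=\sum_j\dot r(x_j)\partial_jQ$ is bounded by Lemma 1(c).

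We claim that $Et_i^2\ge c$. Choose $L_0$ so that each regular asset is tame with probability at least $1/2$. If the claim failed, the conditional variance of $\dot h/h$ would tend to zero along a sequence of tame windows. As in Lemma 4, we would obtain a limit window, with $\dot Q$ also convergent, in which $\dot h/h$ is constant.

The function $\dot r$ is a uniform limit of difference quotients of the $r_\theta$, so it satisfies the conclusion of Lemma 2. In the derivative of (A.3), the quantities $\kappa,\dot\kappa,\dot\Phi$ are continuous functions of $(r,\dot r)(x_j)$, $j\ne i$. Step 1 of Lemma 3 therefore applies. It gives constants $\kappa,\dot\kappa$ for which
$$\frac{\dot g-\kappa\dot k-\dot\kappa k}{g-\kappa k}$$
is a polynomial. Being bounded, it equals a constant $\alpha$. Fourier inversion, as in Step 4 of Lemma 3, gives
$$\psi=\alpha+\frac{\dot\kappa\rho}{1-\kappa\rho}\qquad P_{\theta_0}\text{-almost surely}.$$

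Differentiating Lemma 1(d) and passing to the limits yields
$$\frac{|\dot\kappa|}{1-\kappa^2}\le\sup_x\frac{|\dot r(x)|}{1-r(x)^2}.$$
On the other hand, $2\dot r/(1-r^2)$ is the difference between the averages of $\psi$ under the weights $(1+\rho)\nu_x$ and $(1-\rho)\nu_x$. Bounding it by the oscillation of $\psi$ gives
$$\sup_x\frac{|\dot r(x)|}{1-r(x)^2}\le\frac{\bar\rho\,|\dot\kappa|}{1-\bar\rho^2\kappa^2}\le\bar\rho\,\frac{|\dot\kappa|}{1-\kappa^2}.$$
Thus $\dot\kappa=0$ and $\psi$ is constant, contrary to Assumption 3. This proves the claim.

*Step 2: information accumulates.* With $\mathbf y_{A_7}$ fixed, $t_i$ is a uniformly Lipschitz function of $(Q,\dot Q)$. For a regular asset $l$ at distance greater than 14 from $i$, let $o_{il}$ be the largest change in $t_i$ caused by changing the block of $l$. Lemma 1(c) and bounded degrees give $\sum_lo_{il}\le C$.

Since $t_l$ has mean zero given the coordinates outside its block, $|Et_it_l|\le Co_{il}$. There are boundedly many closer assets, so $E(\sum_it_i)^2\le CN$. Also $E(S\sum_it_i)=\sum_iEt_i^2\ge cN$. The Cauchy–Schwarz inequality gives $ES^2\ge c'N$. This holds in every fixed direction and $\mathcal I_N$ is bounded, so $\liminf\lambda_{\min}(\mathcal I_N)>0$.

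*Step 3: the limit law.* Let $U_N$ be the score vector divided by $\sqrt N$, and let $H_N$ be minus the Hessian divided by $N$, both at $\theta_0$. The matrix $H_N$ is an average of $N$ bounded terms. Truncating the series for $(I-DW)^{-1}$, and then approximating the returns locally, shows that (A.7) applies to them. Hence $H_N=\mathcal I_N+o_p(1)$.

For fixed $v$, uniformly in $\mathbf y$,
$$
\log\frac{p_{\theta_0+v/\sqrt N}}{p_{\theta_0}}=v'U_N-\tfrac12v'H_Nv+O(N^{-1/2}).
$$
The likelihood ratio has mean one and $H_N$ is bounded. Thus $Ee^{v'U_N}$ is bounded in $N$ for every $v$, which gives uniform integrability. It follows that $Ee^{v'U_N}-e^{v'\mathcal I_Nv/2}\to0$.

Considering subsequences along which $\mathcal I_N$ converges, we obtain $\mathcal I_N^{-1/2}U_N\to_d\mathcal N(0,I)$ and local asymptotic normality. Finally, $\widehat\theta$ is consistent by (A.6). Expanding the score equation and using the bound on third derivatives gives
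$$\sqrt N(\widehat\theta-\theta_0)=\mathcal I_N^{-1}U_N+o_p(1).$$
The same bound gives the claim about the observed information. $\square$

**Proof of Theorem 6.** Put $\rho_0=\min(\bar\rho,1/16)$. Let $\Pi$ and $\tilde\Pi$ be the laws of $\rho_0(1+\cos\vartheta)/2$ when $\vartheta$ is uniform on $\{2l\pi/n\}_{l=1}^n$ and on $\{(2l+1)\pi/n\}_{l=1}^n$, respectively. Their first $n-1$ moments agree. For large $n$, a fixed fraction of the mass of $\Pi$ is at distance at least $c/n$ from the support of $\tilde\Pi$. Hence $d(\Pi,\tilde\Pi)\ge c/n$.

Replace $\Pi$ by $\tilde\Pi$ one asset at a time. When replacing asset $i$, condition on all other draws. Then $\mathbf y$ is determined by $y_i$, and $z_i=\zeta+\kappa y_i$ with $|\kappa|\le1$. Given only the other rhos, $\zeta$ is centered normal with variance at most $(1-\rho_0)^{-2}\le4$.

When $\rho_i=\rho$, the conditional density of $y_i$ at $t$ is
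$$(2\pi)^{-1/2}(1-\rho\kappa)\exp\big[-\{t-\rho(\zeta+\kappa t)\}^2/2\big].$$
This function is entire in $\rho$. For complex $|\rho|\le1/8$, its modulus is at most $C\exp(-t^2/4+5\zeta^2/64)$. By Cauchy's estimate and the matching moments, its averages under $\Pi$ and $\tilde\Pi$ differ by at most $C2^{-n}$ times this bound.

Integrate over $t$ and the other draws, and sum over the $N$ replacements. The two laws of $\mathbf y$ are then within $CN2^{-n}$ in total variation. Taking $n=\lceil2\log_2N\rceil$ and applying Le Cam's two-point inequality completes the proof. $\square$
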